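# Logarithmically Many Random Features Detect Partial Observability in Finite-State POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

General value discrepancies detect partial observability by comparing Monte Carlo and temporal-difference predictions. Their completeness theorem ranges over all functions of the observation and assumes episodes of bounded length, whereas agents in practice predict only a small random projection of what they observe. We determine how small that projection can be. Consider a POMDP with $n$ hidden states, finitely many actions and bounded observations, and fix any deterministic memory. If the memory leaves some partial observability, then a Gaussian projection to $\lfloor\log_2(n+1)\rfloor$ dimensions almost surely reveals it, regardless of the horizon, the observation dimension and the size of the memory. This is optimal up to an additive $O(\log\log n)$: with fewer dimensions, every linear projection can fail. Composing the random features in a random network of logarithmic width and depth gives a single discrepancy with the same guarantee. These results concern exact values and do not bound the size of the discrepancy. They rest on a sharp algebraic fact: a weighted automaton that treats $N$ letters symmetrically, and is nonzero only on words containing all of them, is zero or has at least $2^N$ states.

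## 1 Introduction

An agent that learns a memory needs some way to tell whether that memory is sufficient. The $\lambda$-discrepancy of Allen et al. (2024) compares two estimates of the value function that must agree if the agent's state is Markov. Koepernik et al. (2025) extended it to the *general value discrepancy* (GVD), in which arbitrary functions of the observation play the roles of reward and discount. They proved that, for finitely many observations and episodes of bounded length, some GVD is positive whenever the observations are not Markov.

Their deep RL agent uses far less than this theorem does. It predicts a fixed random projection of the observations, motivated by the fact that such projections preserve distances (Achlioptas, 2003). But partial observability is a property of the joint law of many observations, and the same projection is applied to all of them. The fact that it preserves distances does not show that it preserves dependence across time. So how many random features does an agent need?

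With $n$ hidden states, classical realization theory gives a bound linear in $n$: a difference between two such processes appears within $O(n)$ steps (Paz, 1971), and one can spend a new feature on each step. This is of little use when the hidden state has even a few dozen bits. We show that the answer is about one feature per bit.

For POMDPs with $n$ states, finitely many actions and bounded observations, and for deterministic memories, we prove the following.

(1) For each memory that fails to resolve partial observability, a Gaussian projection to $\lfloor\log_2(n+1)\rfloor$ dimensions almost surely detects the failure. Observations and memory states may be continuous, and episodes may be unbounded (Theorem 2).

(2) There are environments in which every linear projection to $\log_2 n-\log_2\log_2 n-O(1)$ dimensions detects nothing, although memory raises the expected reward from $0$ to nearly $1$. Their episodes have geometric length. A finite variant shows that the completeness of GVD fails without its horizon bound (Theorem 5).

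(3) A single random pseudo-return is almost surely enough, and its temporal-difference value can be computed from $O(\log^2 n)$ composed successor models (Theorem 6).

## 2 Background

We consider a POMDP with $n=|\mathcal S|\ge2$ states, a finite action set $\mathcal A$, transition function $T$, observation kernel $\Phi$ and initial distribution $p_0$. The observation space $\Omega$ is a bounded Borel subset of $\mathbb R^p$; a finite $\Omega$ can be embedded by any injective map. Rewards are part of the observation. An episode ends at the time $H\le\infty$ at which it reaches a terminal state, and we set $T(\cdot\mid s,a)=0$ for terminal $s$.

A *step* is a pair $x_t=(a_{t-1},\omega_t)$. With actions encoded as one-hot vectors, steps lie in a ball of some radius $R>0$ in $\mathbb R^q$, where $q=|\mathcal A|+p$. We write $[d]=\{1,\dots,d\}$.

A *memory* has a standard Borel state space, a fixed initial state $m_0$ and a measurable update $m_{t+1}=\mu(m_t,\omega_t,a_t)$. This includes finite-state machines and recurrent networks. The *agent state* is $z_t=(m_t,\omega_t)$, and $z\cdot x$ denotes the agent state that follows $z$ after step $x$.

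Data is collected by a policy with $\pi(a\mid z)>0$ for all $a$ and $z$. Time $t$ receives weight $\beta^t$, where either $\beta\in(0,1)$, as in Allen et al. (2024), or $\beta=1$ and $\mathbb E[H]<\infty$, which includes the setting of Koepernik et al. (2025). This defines a finite occupancy measure $\nu$ and a posterior $W$ by

$$\nu(\mathrm dz)\,W(s\mid z)=\sum_{t\ge0}\beta^t\,\mathbb P^\pi(t\le H,\ s_t=s,\ z_t\in \mathrm dz),\qquad \sum_s W(s\mid z)=1 .$$

> **Definition 1.** A memory *resolves partial observability* if there is a sub-probability kernel $K$ such that, at every time $t\le H$, the conditional law of $\omega_{t+1}$ given $(z_0,a_0,\dots,z_t,a_t)$ is $K(\cdot\mid z_t,a_t)$. Missing mass represents termination.

This is the Markov condition of Allen et al. (2024). It says that $z_t$ is the state of an MDP, so that earlier history is of no further use for control.

## 3 Value Discrepancies of Projected Observations

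**Two laws for the future.** We adapt the two trajectory distributions of Koepernik et al. (2025). Under $P_{\rm MC}(\cdot\mid z)$, a hidden state is drawn from $W(\cdot\mid z)$ and the POMDP generates steps $x^{(1)},x^{(2)},\dots$. Under $P_{\rm TD}(\cdot\mid z)$, the hidden state is drawn again from $W$ after every step, given the new agent state. The second process is the *effective MDP*. In both we take future actions to be uniformly random, so predictions are off-policy unless $\pi$ is uniform (Sutton et al., 2011).

**Lemma 1.** *A memory resolves partial observability if and only if $P_{\rm MC}(\cdot\mid z)=P_{\rm TD}(\cdot\mid z)$ for $\nu$-almost every $z$.*

All proofs are in Appendix A. A *pseudo-return* is a bounded measurable function $F$ of the future, and its discrepancy is

$$\Lambda_F=\big\|\mathbb E_{\rm MC}[F\mid\cdot\,]-\mathbb E_{\rm TD}[F\mid\cdot\,]\big\|_{L^2(\nu)} .$$

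By Lemma 1, every discrepancy is zero for a memory that resolves partial observability. The question is which pseudo-returns suffice for the converse.

**Random features.** Let $\Pi\in\mathbb R^{d\times q}$ have rows $\xi_1,\dots,\xi_d$. Each row defines a discount function

$$\gamma_\xi(x)=\exp\big(\langle\xi,x\rangle-\|\xi\|^2-R^2\big)\in(0,1).$$

A word $w=c_1\cdots c_k$ over $[d]$ defines the pseudo-return

$$F_w=\gamma_{\xi_{c_1}}(x^{(1)})\cdots\gamma_{\xi_{c_k}}(x^{(k)}).\tag{1}$$

Here and below, such a product is zero if the episode ends in fewer than $k$ steps. It depends on the future only through the projected steps $\Pi x^{(i)}$. Its TD value satisfies a Bellman equation, as in a TD network (Sutton & Tanner, 2004):

$$V^{\rm TD}_{cw}=K_cV^{\rm TD}_w,\qquad (K_cV)(z)=\mathbb E_{\rm TD}\big[\gamma_{\xi_c}(x^{(1)})\,V(z\cdot x^{(1)})\mid z\big].\tag{2}$$

The empty word has value $1$.

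**Theorem 2** (Projection, I)**.** *Fix a memory that does not resolve partial observability. Let $d\ge\lfloor\log_2(n+1)\rfloor$, and let $\Pi$ have independent standard Gaussian entries. Almost surely, $\Lambda_{F_w}>0$ for some word $w$ of length at most $n$. In particular, the projected future has different laws under $P_{\rm MC}(\cdot\mid z)$ and $P_{\rm TD}(\cdot\mid z)$ on a set of $z$ of positive $\nu$-measure.*

Any distribution of $\Pi$ with a density works equally well. The last conclusion also holds if one records the actions and projects differences of successive observations, because those quantities and $z$ determine the projected steps.

**Why a logarithm suffices.** An *analytic automaton* of size $r$ consists of a row vector $u$, a column vector $v$ and a real-analytic map $B\colon\mathbb R^m\to\mathbb R^{r\times r}$. Its letters are the points $\theta\in\mathbb R^m$, and its value on a word is

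$$f(\theta_1,\dots,\theta_k)=uB(\theta_1)\cdots B(\theta_k)v .$$

The *order* of a nonzero automaton is the least length of a word with nonzero value.

We will see that the earliest disagreement between $P_{\rm MC}$ and $P_{\rm TD}$ is computed by an automaton of size $n+1$, however large the memory is. Its letters are the possible features $\xi$. Theorem 2 then follows from our main technical result.

**Lemma 3** (Few letters)**.** *Let an analytic automaton have size $r$ and order $k\ge1$, and let $d\ge\lfloor\log_2 r\rfloor$. Then $k<r$. Moreover, for Lebesgue-almost every $(\theta_1,\dots,\theta_d)$, some word of length $k$ in the letters $\theta_1,\dots,\theta_d$ has nonzero value.*

The bound is exact. Exterior multiplication computes $\det(\theta_1,\dots,\theta_N)$ with size $2^N$, and this determinant vanishes if a letter repeats. Over a fixed finite alphabet there is no such bound, since $r$ states can recognize one word of $r-1$ distinct letters. The difference is that generic letters are interchangeable, and the proof turns this symmetry into a factor of two per letter.

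The lemma also gives a Cramér–Wold theorem for hidden Markov models.

**Corollary 4.** *Let two hidden Markov models with $n_1$ and $n_2$ states and bounded emissions in $\mathbb R^p$ generate different processes. If one Gaussian projection to $\lfloor\log_2(n_1+n_2)\rfloor$ dimensions is applied at every time, the projected processes are almost surely different.*

**Why a logarithm is needed.** We now hide a determinant in the parity check environment of Allen et al. (2024).

> **Example 1** (Shuffled Parity Check)**.** Fix $N\ge3$, $\eta\in(0,1)$, a probability measure $g$, and linearly independent signed measures $h_1,\dots,h_N$ of total mass zero with $|h_j|\le g$. Each episode has a fair hidden bit $b\in\{\pm1\}$. Given $b$, *cues* are generated in independent blocks of length $N$, whose boundaries are not shown.
>
> For each block, draw independent uniform indices $j_1,\dots,j_N\in[N]$ and signs $\epsilon_1,\dots,\epsilon_N$. If the indices form a permutation, overwrite $\epsilon_N$ so that $\epsilon_1\cdots\epsilon_N=b\,\mathrm{sgn}(j_1,\dots,j_N)$. The $i$th cue is then drawn from $g+\epsilon_ih_{j_i}$.
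>
> After each cue, the agent moves to a junction with probability $\eta$. There it chooses $a\in\{\pm1\}$, receives reward $ab$, and the episode ends. The junction and the two rewards have their own observations. Actions have no other effect.

**Theorem 5** (Projection, II)**.** *Let $d\ge1$ and $\delta>0$. For each property below, there is an instance of Example 1 with at most $48(d+2)2^d$ states in which that property holds for the memoryless agent.*

*(i) For every matrix $\Pi$ with $d$ rows, the projected future has the same law under $P_{\rm MC}(\cdot\mid z)$ and $P_{\rm TD}(\cdot\mid z)$ for $\nu$-almost every $z$. This remains true if the actions are recorded as well.*

*(ii) $\Omega$ is finite, and for all $f_1,\dots,f_d\colon\Omega\to\mathbb R$, every product $\prod_{i=0}^k\phi_i(\omega^{(i)})$ with $\phi_i\in\mathrm{span}(1,f_1,\dots,f_d)$ has zero discrepancy. Here both the data and the future actions may come from any memoryless policy.*

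*In both instances, every memoryless policy has expected total reward $0$, and some policy with memory has expected total reward at least $1-\delta$.*

For large $n$, we can take $d=\lfloor\log_2n-\log_2\log_2n-6\rfloor$ and stay within $n$ states. Part (i) rules out every pseudo-return computed from the projected future, even if $\Pi$ is chosen with knowledge of the environment.

The pseudo-returns of Koepernik et al. (2025) are absolutely convergent sums of products of two functions, a cumulant $f$ and a discount $\gamma$. Part (ii) with $d=2$ therefore gives a finite POMDP in which memory is essential, yet all of their discrepancies vanish for every memoryless policy. Their horizon bound cannot be replaced by a geometric tail.

## 4 Memory Learning with a Single Discrepancy

Theorem 2 leaves exponentially many words to check. Applying Lemma 3 at every timescale replaces them all by one pseudo-return with a very short description.

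Identify words with monomials in noncommuting variables $y_1,\dots,y_d$, and extend (1) linearly, so that each polynomial $G$ defines a pseudo-return $F_G$. Multiplication of polynomials concatenates predictions in time. Let $L=\lceil\log_2n\rceil$. Set $G_{\ell,0}=1$ for all $\ell$, and for $c\in[d]$ and $0\le\ell<L$ define

$$G_{0,c}=y_c,\qquad G_{\ell+1,c}=\Big(\sum_{i=0}^d\alpha_{\ell ci}\,G_{\ell,i}\Big)\Big(\sum_{i=0}^d\alpha'_{\ell ci}\,G_{\ell,i}\Big).\tag{3}$$

The output of this network is $G=G_{L,1}$. Its pseudo-return depends on fewer than $2n$ steps.

**Theorem 6** (One discrepancy)**.** *Let $d=\lfloor\log_2(n+1)\rfloor$, and let the entries of $\Pi$ and all weights in (3) be independent standard Gaussians. For each fixed memory, almost surely, $\Lambda_{F_G}=0$ if and only if that memory resolves partial observability.*

By (2), the TD value of $F_G$ is $G(K_1,\dots,K_d)1$. Each $G_{\ell,c}(K_1,\dots,K_d)$ is a signed kernel on agent states, the same kind of object as a successor representation. The first layer is determined by one-step transitions, and each later kernel takes one composition of linear combinations from the layer below. There are $d(L+1)=O(\log^2n)$ kernels and $O(\log^3n)$ weights besides $\Pi$. Only an upper bound on $n$ is needed, since unreachable states can be added.

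The exceptional null set in Theorem 6 depends on the memory. A single draw therefore works simultaneously for any countable family of memories and policies, such as all networks with finite-precision weights. Alternatively, the features and weights can be resampled during training. The averaged objective $\mathbb E[\min(\Lambda_{F_G},1)]$ is zero exactly at the memories that resolve partial observability, with no exceptional set.

## 5 Related Work

**Discrepancies and predictive states.** The closest work is Koepernik et al. (2025), from which we take the comparison of $P_{\rm MC}$ with $P_{\rm TD}$ and the use of products of discounts. Predictive state representations use up to $n$ tests chosen for the environment (Littman et al., 2001). Spectral learning reduces observations to $n$ dimensions under rank assumptions (Hsu et al., 2012), and compressed predictive states apply random projections to collections of tests (Hamilton et al., 2014). Those methods learn a full model. Our logarithmic bound concerns testing a given memory and needs no rank or observability assumption.

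**Random projections of distributions.** Under moment conditions, one random direction almost surely distinguishes two different laws (Cuesta-Albertos et al., 2007). Applied to a trajectory, this uses a new direction at every step. Corollary 4 treats one projection shared by all steps.

**Automata and identity testing.** The size of a noncommutative branching program is governed by ranks of coefficient matrices (Nisan, 1991). Explicit matrix tests of polynomial dimension are now known for these programs (OpenAI, 2026; Bhardwaj et al., 2026). Network (3) is random and uses composition, but has only polylogarithmically many gates. Its pairwise merging follows Forbes & Shpilka (2013), with Lemma 3 keeping the width logarithmic.

Lemma 3 also has relatives in this literature. Agrawal et al. (2013) obtain logarithmic bounds on monomial support after a shift. Andrews & Forbes (2022) and Draisma et al. (2021) show that, among polynomials vanishing on low-rank matrices, minors have the smallest spaces of partial derivatives and the fewest terms. Landsberg & Ressayre (2016) use symmetry to prove exponential lower bounds for the permanent. The alternating sum in Example 1 is the classical source of matrix identities (Amitsur & Levitzki, 1950). Our lemma bounds the number of letters in a test. It does not settle the conjecture of Bogdanov & Wee (2005), which concerns the dimension of test matrices.

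## 6 Conclusion

For deterministic memories in $n$-state POMDPs with bounded observations, the worst-case projection dimension needed to detect partial observability is $(1+o(1))\log_2n$. A random network of polylogarithmic size turns such a projection into one complete discrepancy. These guarantees distinguish zero from nonzero. The discrepancy may be very small, and we make no claim about sample complexity or about gradient descent on it.

## Appendix A. Proof Details

We use two standard facts. A real-analytic function on $\mathbb R^m$ that is not identically zero is nonzero almost everywhere (Mityagin, 2020). A finite signed measure of bounded support is determined by its Laplace transform.

### A.1 Setup

Let $\bar\Phi=\sum_s\Phi(\cdot\mid s)$, and let $\kappa$ be the product of counting measure on $\mathcal A$ with $\bar\Phi$. For a step $x=(a,\omega)$, define the $n\times n$ matrix

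$$A(x)_{ss'}=\frac{T(s'\mid s,a)}{|\mathcal A|}\,\frac{\mathrm d\Phi(\cdot\mid s')}{\mathrm d\bar\Phi}(\omega).$$

Regard $W(z)=W(\cdot\mid z)$ as a row vector. Given steps $x_1,\dots,x_k$, write $z^{(0)}=z$ and $z^{(i)}=z^{(i-1)}\cdot x_i$. On the event that at least $k$ steps occur, the first $k$ steps have the following densities with respect to $\kappa^{\otimes k}$:

$$p_k^{\rm MC}(x_{1:k}\mid z)=W(z)A(x_1)\cdots A(x_k)\mathbf 1,\qquad p_k^{\rm TD}(x_{1:k}\mid z)=\prod_{i=1}^k p_1^{\rm MC}(x_i\mid z^{(i-1)}).$$

Together these densities determine $P_{\rm MC}$ and $P_{\rm TD}$.

Let $Q_t^k$ be the law of $(z_t,x_{t+1},\dots,x_{t+k})$ under $\pi$, restricted to $\{t+k\le H\}$. Since $(s_t,z_t)$ is a Markov chain,

$$\sum_{t\ge0}\beta^tQ^k_t=\nu(\mathrm dz)\;r_k(z,x_{1:k})\,p_k^{\rm MC}(x_{1:k}\mid z)\;\kappa^{\otimes k}(\mathrm dx_{1:k}).\tag{4}$$

Here $r_k=\prod_{i=1}^k|\mathcal A|\,\pi(a(x_i)\mid z^{(i-1)})>0$, and $a(x)$ is the action in $x$.

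If $\nu(\mathcal N)=0$, then almost surely no $z_t$ lies in $\mathcal N$. Thus (4) with $k=1$ shows that, for $\nu$-almost every $z$,

$$\int\mathbf 1_{\{z\cdot x\in\mathcal N\}}\,p_1^{\rm MC}(x\mid z)\,\kappa(\mathrm dx)=0.\tag{5}$$

By iteration, the effective MDP started from $\nu$ almost surely never visits $\mathcal N$.

*Proof of Lemma 1.* Suppose Definition 1 holds with kernel $K$. Then the left side of (4) is the law of $k$ steps of the MDP $K$ under $\pi$, started from $\nu$. Dividing by $r_k$ shows that, for almost every $z$, $P_{\rm MC}(\cdot\mid z)$ is the law of this MDP under uniform actions. The case $k=1$ shows that the effective MDP has kernel $K$ outside a $\nu$-null set. It almost surely avoids that set, so $P_{\rm TD}=P_{\rm MC}$ almost everywhere.

Conversely, suppose the two laws agree almost everywhere. Let $M^k$ be the kernel giving $k$ steps of the effective MDP under $\pi$. Then (4) reads

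$$\sum_t\beta^tQ_t^k=\nu\otimes M^k\qquad(k\ge0).$$

Push the identity for $k+1$ forward under $(z,x_{1:k+1})\mapsto(z\cdot x_1,x_{2:k+1})$. This gives $\sum_t\beta^tQ_{t+1}^k=\nu'\otimes M^k$, where the finite measure $\nu'$ is the image of $\nu\otimes M^1$ and does not depend on $k$. Subtracting $\beta$ times this identity from the previous one yields

$$Q_0^k=(\nu-\beta\nu')\otimes M^k .$$

The case $k=0$ identifies $\nu-\beta\nu'$ as the law of $z_0$. Hence the whole episode has the law of the effective MDP, whose kernel satisfies Definition 1. □

### A.2 Proof of Lemma 3

We first isolate the role of symmetry. A *system* on $N\ge0$ letters over a field $\mathbb F$ consists of a finite-dimensional vector space $E$, linear maps $B_1,\dots,B_N$ acting on the right, and subspaces $I,J\subseteq E$. For a word $w$, let $B_w$ be the corresponding product.

> **Definition 2.** A system *needs every letter* if $IB_w\subseteq J$ for every word $w$ that omits some letter, but not for every word. It is *symmetric* if, for each permutation $\sigma$ of $[N]$, there is a semilinear bijection $g_\sigma\colon E\to E$ with
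> $$g_\sigma I=I,\qquad g_\sigma J=J,\qquad g_\sigma(eB_i)=g_\sigma(e)B_{\sigma(i)} .$$

Semilinear means that $g_\sigma$ is additive and $g_\sigma(\lambda e)=\bar\sigma(\lambda)g_\sigma(e)$ for some automorphism $\bar\sigma$ of $\mathbb F$. Such a map takes the span of a set to the span of its image.

**Lemma 7.** *A symmetric system on $N$ letters that needs every letter has $\dim E\ge2^N$.*

*Proof.* We use induction on $N$. If $N=0$, then $I\not\subseteq J$, so $\dim E\ge1$.

Let $N\ge1$. For $C\subseteq[N]$, let $Z_C$ be the sum of the spaces $IB_w$ over all words $w$ with letters in $C$, including the empty word. Then

$$g_\sigma Z_C=Z_{\sigma(C)},\qquad Z_CB_i\subseteq Z_{C\cup\{i\}} .$$

Put $Z=Z_{[N-1]}$ and $Z'=\sum_{C\subsetneq[N-1]}Z_C$, where an empty sum is $0$.

We claim that $Z'\ne Z$. Otherwise, by symmetry, every $Z_C$ with $|C|=N-1$ is the sum of the spaces $Z_{C'}$ with $C'\subsetneq C$. Then

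$$U:=\sum_{|C|\le N-1}Z_C=\sum_{|C|\le N-2}Z_C .$$

Each $B_i$ maps the second sum into the first, so $U$ is invariant under all letters. But $I\subseteq U\subseteq J$, so $IB_w\subseteq J$ for every word. This contradiction proves the claim.

Now consider the system with space $Z$, maps $B_1,\dots,B_{N-1}$, and subspaces $I$ and $Z'$. By the claim, it needs every letter. It is symmetric, using the maps $g_\sigma$ with $\sigma(N)=N$. By induction, $\dim Z\ge2^{N-1}$.

Next consider the dual system. Its space is $E^*$, its maps are the transposes of the $B_i$, and the annihilators $J^\perp$ and $I^\perp$ take the roles of $I$ and $J$. It needs every letter, because transposition only reverses words. It is symmetric, using the maps $o\mapsto\bar\sigma\circ o\circ g_\sigma^{-1}$. The argument above, applied to this system, shows that

$$Y=\mathrm{span}\big\{e\mapsto o(eB_w)\ :\ o\in J^\perp,\ w\text{ a word over }[N-1]\big\}$$

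has dimension at least $2^{N-1}$.

Finally, $Y$ annihilates $Z$, because the concatenation of two words over $[N-1]$ omits the letter $N$. Therefore $\dim E\ge\dim Z+\dim Y\ge2^N$. □

The next lemma lets us control the length of the word as well.

**Lemma 8.** *If an analytic automaton has size $r$ and order $k$, then $k<r$. Some analytic automaton of size at most $r$ agrees with it on words of length $k$ and vanishes on all other words.*

*Proof.* Let $U_j$ be the span of all vectors $uB(\theta_1)\cdots B(\theta_i)$ with $0\le i\le j$, and let $U_{-1}=0$. If $U_j=U_{j-1}$, this space is invariant and the chain stops growing. Since $v$ vanishes on $U_{k-1}$ but not on $U_k$, the chain grows strictly up to $U_k$. Hence $k+1\le r$.

The space $\bigoplus_{j=0}^kU_j/U_{j-1}$ has dimension at most $r$. For $j<k$, the matrix $B(\theta)$ induces a map from summand $j$ to summand $j+1$; let it act as zero on summand $k$. In fixed bases, the new entries are linear combinations of the old ones, so they are analytic. Start from $u$ in summand $0$. For the output, apply $v$ on summand $k$ and zero on the others. This automaton has the required values. □

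*Proof of Lemma 3.* By Lemma 8, $k<r$, and we may assume that $f$ vanishes on words of length other than $k$. Let $N\ge1$ be the least number of distinct letters in a word with nonzero value.

The real-analytic functions of $(\theta_1,\dots,\theta_N)\in(\mathbb R^m)^N$ form an integral domain. Let $\mathbb F$ be its field of fractions, and define a system by

$$E=\mathbb F^r,\qquad B_i=B(\theta_i),\qquad I=\mathbb Fu,\qquad J=\{e:ev=0\}.$$

By the choice of $N$, the function $uB_wv$ is identically zero whenever $w$ omits a letter, and it is not identically zero for some word $w_*$ of length $k$. So the system needs every letter.

The substitution $\theta_i\mapsto\theta_{\sigma(i)}$ is an automorphism of $\mathbb F$. Applied entrywise, it fixes the real vectors $u$ and $v$ and takes $B_i$ to $B_{\sigma(i)}$. So the system is symmetric.

Lemma 7 gives $2^N\le r$, and hence $N\le d$. Thus $uB_{w_*}v$ is a nonzero analytic function of $(\theta_1,\dots,\theta_d)$, and it is nonzero almost everywhere. □

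*Proof of Corollary 4.* Let model $i$ have initial distribution $p_i$, transition matrix $T_i$ and emission kernel $\Phi_i$. Set

$$B^{(i)}(\theta)=\mathrm{diag}_s\Big(\int e^{\langle\theta,\omega\rangle}\Phi_i(\mathrm d\omega\mid s)\Big)\,T_i .$$

The automaton with $B=B^{(1)}\oplus B^{(2)}$, $u=(p_1,-p_2)$ and $v=\mathbf 1$ computes the difference of the joint Laplace transforms. It is nonzero and vanishes on the empty word. Apply Lemma 3 with the rows of the projection as letters. The resulting word is a test that depends only on the projected process. □

### A.3 Proof of Theorems 2 and 6

The effective MDP can have arbitrarily many states. The following lemma shows that its earliest error is nevertheless described by a small automaton.

**Lemma 9.** *Suppose the memory does not resolve partial observability. Then there are an integer $k\ge2$ and a set $\mathcal Z_*$ with $\nu(\mathcal Z_*)>0$ such that each $z\in\mathcal Z_*$ has an analytic automaton of size $n+1$ and order $k$ whose value on $(\theta_1,\dots,\theta_j)$, for every $j\le k$, is*

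$$\mathbb E_{\rm MC}\Big[\prod_{i=1}^j\gamma_{\theta_i}(x^{(i)})\,\Big|\,z\Big]-\mathbb E_{\rm TD}\Big[\prod_{i=1}^j\gamma_{\theta_i}(x^{(i)})\,\Big|\,z\Big].\tag{6}$$

*Proof.* By Lemma 1, there is a least $k$ for which the two $k$-step laws differ on a set of positive $\nu$-measure. The one-step laws agree, so $k\ge2$. Let $\mathcal N$ be the null set of agent states at which the laws differ for some length below $k$. Let $\mathcal Z_*$ consist of those $z\notin\mathcal N$ that satisfy (5) and at which the $k$-step laws differ. This set has positive measure.

Fix $z\in\mathcal Z_*$ and $1\le j\le k$. By (5), for $\kappa^{\otimes j}$-almost every $x_{1:j}$,

$$\begin{aligned}p_j^{\rm TD}(x_{1:j}\mid z)&=p_1^{\rm MC}(x_1\mid z)\,p_{j-1}^{\rm TD}(x_{2:j}\mid z\cdot x_1)\\&=p_1^{\rm MC}(x_1\mid z)\,W(z\cdot x_1)A(x_2)\cdots A(x_j)\mathbf 1 .\end{aligned}$$

Writing $\Delta(x)=W(z)A(x)-p_1^{\rm MC}(x\mid z)\,W(z\cdot x)$, we obtain

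$$p_j^{\rm MC}-p_j^{\rm TD}=\Delta(x_1)A(x_2)\cdots A(x_j)\mathbf 1 .$$

Let $\hat A(\theta)=\int\gamma_\theta A\,\mathrm d\kappa$ and $\hat\Delta(\theta)=\int\gamma_\theta\Delta\,\mathrm d\kappa$. Both are analytic, because steps are bounded. The automaton

$$u=(1,0),\qquad B(\theta)=\begin{pmatrix}0&\hat\Delta(\theta)\\0&\hat A(\theta)\end{pmatrix},\qquad v=\begin{pmatrix}0\\\mathbf 1\end{pmatrix}$$

has value (6) for $j\le k$. This value is zero for $j<k$. For $j=k$, it is a positive function times the Laplace transform of a nonzero signed measure of bounded support. So the order is exactly $k$. □

*Proof of Theorem 2.* Apply Lemma 3 to the automata of Lemma 9. We get $k\le n$, and for each $z\in\mathcal Z_*$ and almost every $\Pi$,

$$\sum_{w\in[d]^k}\big(\mathbb E_{\rm MC}[F_w\mid z]-\mathbb E_{\rm TD}[F_w\mid z]\big)^2>0 .$$

The left side is jointly measurable in $(z,\Pi)$. By Fubini's theorem, for almost every $\Pi$ it is positive for $\nu$-almost every $z\in\mathcal Z_*$. Integrating over $z$ gives $\sum_{w\in[d]^k}\Lambda_{F_w}^2>0$. □

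*Proof of Theorem 6.* If the memory resolves partial observability, Lemma 1 gives $\Lambda_{F_G}=0$. Suppose it does not, and fix $z\in\mathcal Z_*$. For a polynomial $P$ in $y_1,\dots,y_d$, put

$$D(P)=\mathbb E_{\rm MC}[F_P\mid z]-\mathbb E_{\rm TD}[F_P\mid z].$$

Let $D_k(P)$ be $D$ applied to the degree-$k$ part of $P$. By Lemmas 8 and 9,

$$D_k(P)=\tilde u\,P(\tilde B_1,\dots,\tilde B_d)\,\tilde v$$

for matrices $\tilde B_c=\tilde B(\xi_c)$ of size at most $n+1$. By Lemma 3, for almost every $\Pi$, the functional $D_k$ is nonzero on some word of length $k\le n\le2^L$. Fix such a $\Pi$.

We claim that, for each $\ell\le L$, the weights below layer $\ell$ can be chosen so that $D_k$ is nonzero on a product of at most $2^{L-\ell}$ factors from $G_{\ell,1},\dots,G_{\ell,d}$. We have just shown this for $\ell=0$.

Suppose it holds for some $\ell<L$, and keep the weights chosen so far. For $\theta=(\alpha,\alpha')\in\mathbb R^{2d+2}$, let

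$$P_\theta=\Big(\sum_{i=0}^d\alpha_iG_{\ell,i}\Big)\Big(\sum_{i=0}^d\alpha_i'G_{\ell,i}\Big).$$

Consider the analytic automaton with vectors $\tilde u,\tilde v$ and matrices $P_\theta(\tilde B_1,\dots,\tilde B_d)$. It has size at most $n+1$, and it vanishes on the empty word because $D_k(1)=0$.

Take the product supplied by the induction hypothesis. Append $G_{\ell,0}=1$ if the number of factors is odd, and group the factors into consecutive pairs. Each pair equals $P_\theta$ for some $\theta$, so the automaton is nonzero and has order at most $2^{L-\ell-1}$. Lemma 3 gives letters $\theta_1,\dots,\theta_d$ and a word of at most that length in them with nonzero value. Setting $G_{\ell+1,c}=P_{\theta_c}$ proves the claim for $\ell+1$.

For $\ell=L$, the claim gives $D_k(G_{L,c})\ne0$ for some $c$. Relabelling the last layer, we may take $c=1$. Now $D(G(\rho y_1,\dots,\rho y_d))$ is a polynomial in $\rho$ whose coefficient of $\rho^k$ is $D_k(G)\neq0$. So it is nonzero for some $\rho$. This substitution only rescales first-layer weights. Hence $D(G)$ is a nonzero polynomial in the weights of (3), and it is nonzero for almost every choice of them.

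Thus, for each $z\in\mathcal Z_*$, we have $D(G)\ne0$ almost surely over $\Pi$ and the weights. Fubini's theorem gives $\Lambda_{F_G}>0$ almost surely, as before. □

### A.4 Proof of Theorem 5

Take $N=d+2$ in Example 1. We write $g[\phi]$ for $\int\phi\,\mathrm dg$, and $h[\phi]=(h_1[\phi],\dots,h_N[\phi])$.

**Number of states.** A cue state stores $b$, the current index and sign, and a record of the current block. While the indices are distinct, the record holds their set and one sign: the product of the $\epsilon_i$ so far, times $(-1)$ to the number of inversions so far. A new index creates one inversion for each larger member of the set, so the record can be updated and the last sign imposed. After an index repeats, the record holds only the position in the block. Allowing five more states for the junction, rewards and termination, the total is at most

$$4N(2^{N+1}+N)+5\le12N2^N=48(d+2)2^d .$$

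**The law of a block.** Let $\Gamma_b$ be the law of a block given $b$. Given the indices, every nonempty proper subproduct of the signs has mean zero. The full product has mean $b\,\mathrm{sgn}(j_1,\dots,j_N)$ if the indices form a permutation, and mean zero otherwise. Expanding $\prod_i(g[\phi_i]+\epsilon_ih_{j_i}[\phi_i])$ and averaging gives, for bounded measurable $\phi_i$,

$$\Gamma_b[\phi_1\otimes\cdots\otimes\phi_N]=\prod_{i=1}^Ng[\phi_i]+\frac{b}{N^N}\det\big(h[\phi_1],\dots,h[\phi_N]\big).\tag{7}$$

**Rewards.** A memoryless policy acts independently of $b$ at the junction, so its expected reward is $0$. Since the $h_j$ are linearly independent, the vectors $h[\phi]$ span $\mathbb R^N$, and (7) shows that $\Gamma_{+1}\ne\Gamma_{-1}$. Choose an event on which they differ. By the law of large numbers, its frequency in some finite number $\ell$ of blocks determines $b$ with error probability at most $\delta/4$. If $\eta\le\delta/(4N\ell)$, the agent sees $\ell$ full blocks with probability at least $1-\delta/4$. An agent that keeps this count has expected reward at least $1-\delta$.

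**Comparison with an MDP.** Let the *reference environment* be Example 1 with all cues drawn independently from $g$. Its observations form an MDP, so its two laws $P_{\rm MC}$ and $P_{\rm TD}$ coincide.

Consider a product with one bounded factor for each observation of an episode. Condition on $b$, on the number of cues shown, and on the action at the junction. Under a memoryless policy, the last two are independent of $b$ and the cue sequence. Assign the factor $1$ to cues that are not shown. The conditional expectation then factors over blocks. By (7), the product has the same expectation in both environments whenever, in every block, the vectors $h[\phi_i]$ are linearly dependent. If actions are uniform, we may also condition on all of them, so the factors may depend on the actions.

Since $h[1]=0$ and $N\ge3$, this criterion applies to any product with at most two nonconstant factors. The law of $(\omega_t,a_t,\omega_{t+1})$ is therefore the same in both environments for every $t$. So they have the same occupancy measure $\nu$ and the same effective MDP. In particular, $P_{\rm TD}$ in Example 1 equals $P_{\rm MC}$ in the reference environment.

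Now let $U\subseteq\mathbb R^N$ be a subspace of dimension at most $d$. Consider a product with an arbitrary factor at time $t$, no earlier factors, and later factors that all satisfy $h[\phi]\in U$. In each block the vectors span at most $d+1<N$ dimensions, so the criterion applies again. Sum over $t$ with weights $\beta^t$. Since the factor at time $t$ was arbitrary, the product of the later factors has the same expectation under $P_{\rm MC}(\cdot\mid z)$ in both environments, for $\nu$-almost every $z$. It therefore has zero discrepancy in Example 1. It remains to choose $g$, the $h_j$ and $U$.

**Part (i).** Let $g$ be uniform on $[0,1]^N$, and place the other observations outside this cube. Let $\psi$ be a nonzero smooth function with compact support in $(0,1)^N$, scaled so that $|\partial_j\psi|\le1$ for all $j$. Let $h_j$ have density $\partial_j\psi$. These measures have mass zero. They are linearly independent, because a nonzero compactly supported function cannot be constant along a direction.

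Write $\Pi x=\Pi_1a+\Pi_2\omega$. Given the actions, a function of a projected step is a function $\phi$ of $\Pi_2\omega$. For $e\in\ker\Pi_2$, integrating along lines parallel to $e$ gives

$$\langle e,h[\phi]\rangle=\int\phi\;\partial_e\psi=0 .$$

So we can take $U=(\ker\Pi_2)^\perp$. Products of such functions determine the joint law of $z$, the actions and the projected steps, which proves (i).

**Part (ii).** Let $g$ be uniform on $N+1$ cues labelled $0,\dots,N$. Let $h_j$ give mass $1/(N+1)$ to cue $j$ and mass $-1/(N+1)$ to cue $0$. Since $h[1]=0$, we can take $U=\mathrm{span}(h[f_1],\dots,h[f_d])$. The factor $\phi_0(\omega^{(0)})$ is determined by $z$ and multiplies both values equally. These products involve only observations, so the comparison above holds for every memoryless policy. □
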